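# Rearrangement bounds on the $\mathcal H_2$ norm of low-inertia power grids with non-uniform disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the squared $\mathcal H_2$ norm of a linearized, lossless, structure-preserving power grid with positive line weights and damping. Han and Hill bounded this norm by a Laplacian-based trace times the smallest and the largest disturbance-to-damping ratio, so their lower bound vanishes as soon as one bus is undisturbed. For the same model we derive explicit bounds that use all the ratios, sorted by size. The new bounds lie strictly inside the earlier ones unless the ratios are uniform, and the relative width shrinks at least by the factor $(\kappa-1)/(\kappa+1)$. The constant $\kappa$ does not depend on the disturbances. If the local parameters are uniformly bounded, it is also bounded independently of the size and topology of the grid. In particular, the norm is determined within the factor $\kappa$ for every disturbance pattern. No bounds that tolerate arbitrarily small errors in the inertia constants can guarantee a smaller factor in the worst case.

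## 1. Introduction

As inverters replace synchronous generators, the inertia of power grids falls and the fluctuations of power concentrate at renewable plants. The $\mathcal H_2$ norm of the linearized grid is a common measure of the resulting loss of synchronism. It can be computed from a Lyapunov equation, but analysis and topology design call for expressions in which the network appears explicitly.

Exact expressions are known under uniformity assumptions. These include a uniform ratio of disturbance strength to damping (Poolla et al., 2017) and a uniform ratio of damping to inertia (Paganini and Mallada, 2020; Wu et al., 2023). Pagnier and Jacquod (2019) treat weak heterogeneity by perturbation. Topology design often assumes identical damping (Deka et al., 2017; Bhela et al., 2021; Ogbonna et al., 2026).

For general heterogeneous grids, Poolla et al. (2017) gave bounds in terms of the extreme disturbance strengths and damping coefficients. Han and Hill (2020, Theorem 1) tightened these bounds and extended them to the structure-preserving model. With $\lambda_i$ the disturbance-to-damping ratio of bus $i$, and $Z$ an explicit Laplacian-based trace, they proved

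$$\tfrac12\lambda_{\min}Z\le\|\mathbf G\|_{\mathcal H_2}^2\le\tfrac12\lambda_{\max}Z. \tag{1}$$

Wang et al. (2021) obtained a matrix version for the network-reduced model, with the same two extreme ratios. We know of no sharper Laplacian-based bounds at this level of generality. The weakness of (1) is that it cannot distinguish one disturbed bus from all but one.

The contributions of this paper, all for lossless linearized grids with positive line weights and independent disturbances, are threefold:

- We replace (1) by bounds $B^-\le\|\mathbf G\|_{\mathcal H_2}^2\le B^+$ that are never worse and satisfy
$$\frac{B^+-B^-}{B^++B^-}\le\frac{\lambda_{\max}-\lambda_{\min}}{\lambda_{\max}+\lambda_{\min}}\cdot\frac{\kappa-1}{\kappa+1}.$$
The first factor is the relative width of (1). The explicit constant $\kappa$ is independent of the disturbances (Theorem 1).
- We show that the guarantee $B^+/B^-\le\kappa$ is worst-case optimal among bounds that tolerate small inertia errors. For each finite value of $\lambda_{\max}/\lambda_{\min}$, the excess of our guaranteed ratio over one is at most twice the best possible in the same sense (Theorem 2).
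- We derive a switching guarantee and a sensitivity formula that need no uniformity assumption.

## 2. Dynamic Models

We use the linearized structure-preserving model (Bergen and Hill, 1981) in the state-space form of Han and Hill (2020). The grid is connected and lossless, and one reference bus is held fixed. The other $n$ buses form the set $\mathcal V=\mathcal V_{\rm G}\cup\mathcal V_{\rm L}$. The nonempty set $\mathcal V_{\rm G}$ contains the *machines*, that is, generators and grid-forming inverters, with inertia $m_i>0$. The load buses $\mathcal V_{\rm L}$ have $m_i=0$. Every bus has damping $d_i>0$.

The line $e=(i,j)$ has weight $W_{{\rm p},e}=V_iV_jb_{ij}\cos(\theta_i^0-\theta_j^0)$ at the operating point, which we assume positive. Let $L\succ0$ be the corresponding Laplacian with the row and column of the reference bus deleted. The angle deviations obey

$$M\ddot\theta+D\dot\theta+L\theta=\Lambda^{1/2}u, \tag{2}$$

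where $M=\operatorname{diag}(m_i)$, $D=\operatorname{diag}(d_i)$ and $\Lambda=\operatorname{diag}(\Lambda_i)\succeq0$ with $\Lambda\neq0$. Subscripts G and L denote blocks. We write $v(S)=\sum_{i\in S}v_i$, and $\|\cdot\|_2$ is the norm of $L^2(0,\infty)$. Inequalities between vectors, and the relation $\ge0$ for matrices, are entrywise.

A solution of (2) with $u=0$ is called *free*. Its derivative is also free. Its energy $E=\frac12\theta^TL\theta+\frac12\dot\theta^TM\dot\theta$ satisfies $\dot E=-\dot\theta^TD\dot\theta$. By LaSalle's principle the system is exponentially stable, and hence

$$\sum_{j\in\mathcal V}d_j\|\dot\theta_j\|_2^2=E(0). \tag{3}$$

The loads enter our bounds through

$$F=-L_{\rm LL}^{-1}L_{\rm LG},\qquad \rho=1+\big\|D_{\rm L}^{1/2}FD_{\rm G}^{-1/2}\big\|^2,$$

where the norm is the spectral norm, and $\rho=1$ if there are no loads. The matrix $F$ is known from Kron reduction (Dörfler and Bullo, 2013) and as the frequency divider (Milano and Ortega, 2017). Since $L_{\rm LL}^{-1}\ge0$ and $L\mathbf 1\ge0$, we have $F\ge0$ and $F\mathbf 1\le\mathbf 1$. The Cauchy–Schwarz inequality then gives

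$$\rho\le1+\max_{j\in\mathcal V_{\rm G}}\frac1{d_j}\sum_{i\in\mathcal V_{\rm L}}F_{ij}d_i. \tag{4}$$

## 3. Synchronization performance metric

Let $Q\succ0$ be the reduced Laplacian of positive output weights $W_{1,e}$. Let $W=\operatorname{diag}(w_j)\succ0$ weight the machine frequencies. Denote by $\mathbf G$ the transfer matrix from $u$ to $(Q^{1/2}\theta,\,W^{1/2}\dot\theta_{\rm G})$.

Let $\mu_1\ge\dots\ge\mu_n>0$ be the eigenvalues of $\Pi=QL^{-1}$. They lie between the extreme values of $W_{1,e}/W_{{\rm p},e}$. The quantities in (1) are

$$\lambda_i=\frac{\Lambda_i}{d_i},\qquad Z=\operatorname{Tr}\Pi+\sum_{j\in\mathcal V_{\rm G}}\frac{w_j}{m_j}.$$

We need the following further constants, none of which depends on $\Lambda$. For every bus put

$$\sigma_i=\frac{d_i^2}{d_i^2+m_iL_{ii}},$$

so that $\sigma_i=1$ at loads. For a machine $j$ put

$$\tau_j=\frac{m_j}{d_j},\quad q_j=\frac{w_j}{d_j},\quad a_j=\frac{\sigma_jw_j}{m_j},\quad c_j^+=r_j=\frac{1-\sigma_j}{\tau_j},\quad c_j^-=\frac{(\rho^{-1}-\sigma_j)_+}{\tau_j}.$$

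For a load $i$ put

$$a_i=c_i^-=0,\qquad c_i^+=\min\Big\{\frac{L_{ii}}{d_i},\ d_i\Big(\sum_{j\in\mathcal V_{\rm G}}F_{ij}m_j^{-1/2}\Big)^2\Big\}.$$

Directly from these definitions,

$$\sigma(\mathcal V)+\tau^Tr=n,\qquad a(\mathcal V)+\mathbf 1^T\mu+q^Tr=Z. \tag{5}$$

The next lemma describes how the energy injected at each bus is shared among the angle modes and the machines.

**Lemma 1.** (Energy sharing) *There are matrices $P\in\mathbb R^{n\times\mathcal V}$ and $N\in\mathbb R^{\mathcal V_{\rm G}\times\mathcal V}$, independent of $\Lambda$, such that*

$$\|\mathbf G\|_{\mathcal H_2}^2=\tfrac12\lambda^Tz,\qquad z=a+P^T\mu+N^Tq, \tag{6}$$

*and*

1. $P\mathbf 1=\mathbf 1$ *and* $N\mathbf 1=r$;
2. $P^T\mathbf 1=\sigma+N^T\tau$;
3. $P\ge0$ *and* $N\ge0$;
4. $c^-\le N^T\mathbf 1\le c^+$.

**Proof.** Let $\theta^i$ be the response to a unit power impulse at bus $i$, and let $\omega^i=\dot\theta^i$ for $t>0$. This is the free solution with

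- $\theta^i(0)=0$ and $\omega^i(0)=e_i/m_i$, if $i$ is a machine;
- $\theta^i(0)=e_i/d_i$ and $\omega_{\rm G}^i(0)=0$, if $i$ is a load.

Its Laplace transform is $(s^2M+sD+L)^{-1}e_i$. This matrix is symmetric, so

$$\omega^i_j=\omega^j_i\qquad(i,j\in\mathcal V). \tag{7}$$

Let $\phi_l$ be orthonormal eigenvectors of $L^{-1/2}QL^{-1/2}$ for the eigenvalues $\mu_l$. Define

$$P_{li}=2d_i\|\phi_l^TL^{1/2}\theta^i\|_2^2,\qquad K_{ji}=2d_id_j\|\omega^i_j\|_2^2\quad(j\in\mathcal V_{\rm G}).$$

Obtain $N$ from $K$ by subtracting $\sigma_j/\tau_j$ from each entry $K_{jj}$. Summing the output energies of the impulse responses gives $2\|\mathbf G\|_{\mathcal H_2}^2=\mu^TP\lambda+q^TK\lambda$. Since $a_j=q_j\sigma_j/\tau_j$, this is (6).

*Property 1.* Let $T_{\rm G}$ and $T_{\rm L}$ consist of the columns of $I$ indexed by machines and loads. In the coordinates $\xi=(L^{1/2}\theta,\,M_{\rm G}^{1/2}\dot\theta_{\rm G})$, free solutions satisfy $\dot\xi=(J-\Delta)\xi$. Here $J$ is skew-symmetric with upper right block $L^{1/2}T_{\rm G}M_{\rm G}^{-1/2}$ and zero diagonal blocks, and

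$$\Delta=\operatorname{diag}\big(L^{1/2}T_{\rm L}D_{\rm L}^{-1}T_{\rm L}^TL^{1/2},\ M_{\rm G}^{-1}D_{\rm G}\big)=\sum_{i\in\mathcal V}d_i\,\xi^i(0)\xi^i(0)^T.$$

Thus $X=2\sum_id_i\int_0^\infty\xi^i\xi^{iT}dt$ is the unique solution of $(J-\Delta)X+X(J-\Delta)^T+2\Delta=0$. Hence $X=I$. The two diagonal blocks give $\sum_iP_{li}=1$ and $\sum_iK_{ji}=1/\tau_j$, which is Property 1.

*Property 2.* Along a free solution, $\Psi=\theta^TM\dot\theta+\frac12\theta^TD\theta$ satisfies $\dot\Psi=\dot\theta^TM\dot\theta-\theta^TL\theta$. For $\theta^i$, the number $2d_i\Psi(0)$ is $0$ at a machine and $1$ at a load. Integration gives

$$\sum_lP_{li}=2d_i\Psi(0)+\sum_{j\in\mathcal V_{\rm G}}\tau_jK_{ji}=\sigma_i+(N^T\tau)_i.$$

*Property 3.* Only the entries $N_{jj}$ need an argument. For a machine $j$, the function $\omega^j$ is a free solution with $\omega^j(0)=e_j/m_j$ and $\dot\omega_{\rm G}^j(0)=-d_je_j/m_j^2$. Its initial energy is

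$$\frac{L_{jj}}{2m_j^2}+\frac{d_j^2}{2m_j^3}=\frac{d_j^2}{2\sigma_jm_j^3}.$$

By (3), $\|\dot\omega^j_j\|_2^2\le d_j/(2\sigma_jm_j^3)$. Moreover,

$$m_j^{-2}=-2\int_0^\infty\omega_j^j\dot\omega_j^j\,dt\le2\|\omega_j^j\|_2\|\dot\omega_j^j\|_2.$$

Therefore $\|\omega_j^j\|_2^2\ge\sigma_j/(2m_jd_j)$, that is, $K_{jj}\ge\sigma_j/\tau_j$.

*Property 4.* First let $i$ be a machine. Differentiating the load equations gives

$$D_{\rm L}\dot\omega_{\rm L}^i=-L_{\rm LL}\omega_{\rm L}^i-L_{\rm LG}\omega_{\rm G}^i,\qquad\omega_{\rm L}^i(0)=0.$$

So $\omega^i_{\rm L}=f*\omega^i_{\rm G}$ with $f(t)=-e^{-D_{\rm L}^{-1}L_{\rm LL}t}D_{\rm L}^{-1}L_{\rm LG}$. The off-diagonal entries of $L$ are nonpositive, so $f(t)\ge0$. Also $\int_0^\infty f\,dt=F$. Young's convolution inequality yields

$$\|\omega^i_k\|_2\le\sum_{j\in\mathcal V_{\rm G}}F_{kj}\|\omega^i_j\|_2\qquad(i\in\mathcal V_{\rm G},\ k\in\mathcal V_{\rm L}). \tag{8}$$

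Consequently,

$$\sum_{k\in\mathcal V_{\rm L}}d_k\|\omega^i_k\|_2^2\le(\rho-1)\sum_{j\in\mathcal V_{\rm G}}d_j\|\omega^i_j\|_2^2.$$

Now (3), with $E(0)=1/(2m_i)$, gives

$$\frac1{\rho\tau_i}\le\sum_{j\in\mathcal V_{\rm G}}K_{ji}\le\frac1{\tau_i}. \tag{9}$$

Subtracting $\sigma_i/\tau_i$ and using $N\ge0$ proves the claim for machines.

Next let $i$ be a load. Then $E(0)=L_{ii}/(2d_i^2)$, and (3) gives $\sum_jK_{ji}\le L_{ii}/d_i$. For each machine $j$, (7) and (8) give

$$\|\omega^i_j\|_2=\|\omega^j_i\|_2\le\sum_{k\in\mathcal V_{\rm G}}F_{ik}\|\omega^j_k\|_2=\sum_{k\in\mathcal V_{\rm G}}F_{ik}\|\omega^k_j\|_2.$$

By Minkowski's inequality and (3),

$$\Big(\sum_{j\in\mathcal V_{\rm G}}d_j\|\omega^i_j\|_2^2\Big)^{1/2}\le\sum_{k\in\mathcal V_{\rm G}}F_{ik}(2m_k)^{-1/2}.$$

This is the second term in the definition of $c_i^+$. ∎

**Remark 1.** The identity $X=I$ is classical equipartition (see Pearson and Johnson, 1987), and it already implies (1). The upper bound in (9) is the energy identity behind Theorem 3 of Poolla et al. (2017). For a uniform harmonic chain, Bonetto et al. (2004) showed that the analogue of $K$, suitably normalized, is doubly stochastic. Lemma 1 adds control of the column sums for heterogeneous machines and inertia-free loads.

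## 4. Impact of the disturbance pattern on $\|\mathbf G\|_{\mathcal H_2}$

We first derive the bounds and then determine how far they could be improved.

### 4.1 Bounds of the synchronization performance metric

Number the buses so that $\lambda_1\ge\dots\ge\lambda_n$. Put $S_k=\{1,\dots,k\}$, $S_k^c=\mathcal V\setminus S_k$ and $R=\mathbf 1^Tr$.

For $v\in\{\tau,q\}$ and $0\le x\le R$, let $\Phi_v^+(x)$ and $\Phi_v^-(x)$ be the maximum and minimum of $v^Ty$ subject to $0\le y\le r$ and $\mathbf 1^Ty=x$. They are computed by filling the coordinates of $y$ in decreasing or increasing order of $v$.

Define $\Phi_\mu^\pm$ on $[0,n]$ in the same way, with $\mathbf 1$ in place of $r$. Thus $\Phi_\mu^+(h)$ is the sum of the $h$ largest eigenvalues of $\Pi$, interpolated linearly. Each $\Phi_v^\pm$ vanishes at zero and is piecewise linear with slopes in $[v_{\min},v_{\max}]$.

For $1\le k<n$ define

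$$
\begin{aligned}
x_k^+&=\min\{c^+(S_k),\,R-c^-(S_k^c)\},\qquad x_k^-=\max\{c^-(S_k),\,R-c^+(S_k^c)\},\\
h_k^\pm&=\sigma(S_k)+\Phi_\tau^\pm(x_k^\pm),\\
Z_k^\pm&=a(S_k)+\Phi_\mu^\pm(h_k^\pm)+\Phi_q^\pm(x_k^\pm).
\end{aligned}
$$

The bounds are

$$B^\pm=\frac12\lambda_nZ+\frac12\sum_{k=1}^{n-1}(\lambda_k-\lambda_{k+1})Z_k^\pm. \tag{10}$$

To measure their width, put $\zeta^+=\mu_{\max}\tau_{\max}+q_{\max}$ and $\zeta^-=\mu_{\min}\tau_{\min}+q_{\min}$, and let

$$z_i^+=a_i+\mu_{\max}\sigma_i+\zeta^+c_i^+,\qquad z_i^-=a_i+\mu_{\min}\sigma_i+\zeta^-c_i^-,\qquad\kappa=\max_{i\in\mathcal V}\frac{z_i^+}{z_i^-}.$$

All $z_i^-$ are positive, so $1\le\kappa<\infty$. Finally, let

$$g(\alpha,\kappa)=\frac{1+\alpha\kappa}{\alpha+\kappa}\le\min\{\alpha,\kappa\},\qquad g(\infty,\kappa)=\kappa.$$

**Theorem 1.** (Rearrangement bounds) *Consider the system (2) under the assumptions of Sections 2 and 3.*

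*(a) We have*

$$\tfrac12\lambda_{\min}Z\le B^-\le\|\mathbf G\|_{\mathcal H_2}^2\le B^+\le\tfrac12\lambda_{\max}Z. \tag{11}$$

*Both outer inequalities are strict unless all $\lambda_i$ are equal. Moreover,*

$$\tfrac12\lambda^Tz^-\le B^-\le B^+\le\tfrac12\lambda^Tz^+. \tag{12}$$

*(b) We have*

$$\frac{B^+-B^-}{B^++B^-}\le\frac{\lambda_{\max}-\lambda_{\min}}{\lambda_{\max}+\lambda_{\min}}\cdot\frac{\kappa-1}{\kappa+1}. \tag{13}$$

*Equivalently, $B^+/B^-\le g(\lambda_{\max}/\lambda_{\min},\kappa)$.*

**Proof.** By Lemma 1 and (5), $z(\mathcal V)=Z$. Summation by parts in (6) gives

$$\|\mathbf G\|_{\mathcal H_2}^2=\frac12\lambda_nZ+\frac12\sum_{k=1}^{n-1}(\lambda_k-\lambda_{k+1})\,z(S_k). \tag{14}$$

Fix $k<n$, and put $y=N\mathbf 1_{S_k}$ and $p=P\mathbf 1_{S_k}$. Properties 1 and 3 give $0\le y\le r$ and $0\le p\le\mathbf 1$. Property 4, applied to $S_k$ and to $S_k^c$, gives

$$0\le x_k^-\le\mathbf 1^Ty\le x_k^+\le R.$$

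Property 2 gives $\mathbf 1^Tp=\sigma(S_k)+\tau^Ty$. Since the functions $\Phi_v^\pm$ are increasing, and by (5),

$$0\le h_k^-\le\mathbf 1^Tp\le h_k^+\le n.$$

In particular, (10) is well defined. As $z(S_k)=a(S_k)+\mu^Tp+q^Ty$, we obtain $Z_k^-\le z(S_k)\le Z_k^+$. With (14), this proves the inner inequalities of (11).

Next apply the slope bounds of $\Phi_v^\pm$, starting from the left endpoints of their domains. Since $c^-(S_k)\le x_k^\pm\le c^+(S_k)$, we get

$$z^-(S_k)\le Z_k^-\le Z_k^+\le z^+(S_k). \tag{15}$$

Now start from the right endpoints. We have $c^-(S_k^c)\le R-x_k^\pm\le c^+(S_k^c)$, and by (5),

$$
\begin{aligned}
n-h_k^\pm&=\sigma(S_k^c)+\Phi_\tau^\pm(R)-\Phi_\tau^\pm(x_k^\pm),\\
Z-Z_k^\pm&=a(S_k^c)+\Phi_\mu^\pm(n)-\Phi_\mu^\pm(h_k^\pm)+\Phi_q^\pm(R)-\Phi_q^\pm(x_k^\pm).
\end{aligned}
$$

The slope bounds therefore give

$$z^-(S_k^c)\le Z-Z_k^+\le Z-Z_k^-\le z^+(S_k^c). \tag{16}$$

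Hence $0<Z_k^-\le Z_k^+<Z$, which proves the outer inequalities of (11) and their strictness. Properties 2–4 also give $z^-\le z\le z^+$, so $z^-(\mathcal V)\le Z\le z^+(\mathcal V)$. Together with (15) and summation by parts, this proves (12).

For (b), put $\hat\kappa=(\kappa-1)/(\kappa+1)$. By (15) and (16), $Z_k^+\le\kappa Z_k^-$ and $Z-Z_k^-\le\kappa(Z-Z_k^+)$. These inequalities can be written as

$$Z_k^+-Z_k^-\le\hat\kappa\,(Z_k^++Z_k^-),\qquad Z_k^+-Z_k^-\le\hat\kappa\,(2Z-Z_k^+-Z_k^-).$$

Multiply the first by $\lambda_1$ and the second by $\lambda_n$, and add:

$$(\lambda_1+\lambda_n)(Z_k^+-Z_k^-)\le\hat\kappa\,\big[2\lambda_nZ+(\lambda_1-\lambda_n)(Z_k^++Z_k^-)\big].$$

Multiplying by $(\lambda_k-\lambda_{k+1})/2$ and summing over $k$ gives

$$(\lambda_1+\lambda_n)(B^+-B^-)\le\hat\kappa\,(\lambda_1-\lambda_n)(B^++B^-),$$

which is (13). ∎

**Remark 2.** The bounds (1) are obtained from (10) by replacing every $Z_k^-$ with $0$ and every $Z_k^+$ with $Z$. The sorting step is the classical rearrangement argument (Hardy et al., 1952). Lemma 1 supplies the marginals to which it is applied.

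The constant $\kappa$ is controlled by local data, and the bounds become exact at low inertia.

**Corollary 1.** *Let $m_{\min}$ be the smallest machine inertia, and let $d_{\rm L}^{\max}$ be the largest load damping, taken as zero if there are no loads. Then*

$$\kappa\le\max\Big\{\frac{\zeta^+}{\zeta^-}\min\{\rho,\sigma_{\min}^{-1}\},\ \frac{\mu_{\max}+\zeta^+d_{\rm L}^{\max}/m_{\min}}{\mu_{\min}}\Big\}. \tag{17}$$

*Moreover:*

*(a) Suppose that $m_j,d_j,w_j,L_{jj}$ at the machines, and the ratios $W_{1,e}/W_{{\rm p},e}$, lie in a fixed compact subset of $(0,\infty)$, and that $d_{\rm L}^{\max}$ is bounded. Then $\kappa$ is bounded, and $\|\mathbf G\|_{\mathcal H_2}^2$ is within constant factors of $\sum_i\Lambda_i/d_i$. The constants do not depend on $n$, the topology or $\Lambda$.*

*(b) Suppose that some machine is disturbed and that $M=\eta M_0$, with all other data fixed. Then $B^+/B^-=1+O(\eta)$ as $\eta\to0$.*

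**Proof.** At a machine, $a_i+\mu\sigma_i=(q_i+\mu\tau_i)\sigma_i/\tau_i$ for any number $\mu$. Therefore

$$\frac{\zeta^-\max\{\sigma_i,\rho^{-1}\}}{\tau_i}\le z_i^-\le z_i^+\le\frac{\zeta^+}{\tau_i}. \tag{18}$$

At a load, $z_i^-=\mu_{\min}$, and $F\mathbf 1\le\mathbf 1$ gives $c_i^+\le d_i/m_{\min}$. This proves (17). Under the assumptions of (a), these estimates bound all $z_i^\pm$ above and below, and (12) applies.

For (b), the numbers $Z_k^\pm-a(S_k)$ lie in $[0,\operatorname{Tr}\Pi+q^Tr]$, and $r_j\le L_{jj}/d_j$. So $B^+-B^-=O(1)$. On the other hand, $B^-\ge\frac12\lambda^Ta$, which has order $1/\eta$. ∎

In both situations the ratio of the bounds (1) remains $\lambda_{\max}/\lambda_{\min}$, which may be infinite. The next statement covers the model of Poolla et al. (2017) and Wang et al. (2021), in which no bus is held fixed.

**Proposition 1.** (No fixed reference) *Let $L$ and $Q$ be the full Laplacians of a connected grid with $n\ge2$ buses. Let $\Pi=QL^\dagger$, and let $\mu$ list its $n$ eigenvalues, including the zero one. Then (11) and (12) hold. If there are no load buses, then (13) holds as well.*

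**Proof.** The coordinates $\xi$ now range over $\mathbf 1^\perp\times\mathbb R^{\mathcal V_{\rm G}}$, where $J-\Delta$ is again Hurwitz. The proof of Lemma 1 thus gives a matrix $P$ with $n-1$ rows, each of sum one.

The quantity $\mathbf 1^T(M\dot\theta^i+D\theta^i)=1$ is conserved, so $\theta^i\to\mathbf 1/d(\mathcal V)$ and $\Psi(\infty)=1/(2d(\mathcal V))$. The $i$th column sum of $P$ is therefore smaller than in Property 2 by $d_i/d(\mathcal V)$. Append the row $(d_i/d(\mathcal V))_i$ to $P$ and assign it to the zero eigenvalue. This row is nonnegative and has sum one, so Properties 1 and 2 hold.

The remaining arguments are unchanged. Without loads, $z_i^-\ge a_i>0$, so $\kappa$ is finite. ∎

### 4.2 Tightness of the bounds

Inertia constants are never known exactly, and a small change in them can create or destroy resonances between machines. This limits the accuracy of any bounds that tolerate such a change. Put

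$$g_*(\alpha,\beta)=\Big(\frac{1+\sqrt{\alpha\beta}}{\sqrt\alpha+\sqrt\beta}\Big)^2,\qquad g_*(\infty,\beta)=\beta.$$

**Theorem 2.** (Limit on robust bounds) *Let $1\le\alpha\le\infty$, $1\le\beta<\infty$ and $\varepsilon>0$. There are two grids with the following properties.*

1. *Both have $\lambda_{\max}/\lambda_{\min}=\alpha$ and $\kappa\le\beta+\varepsilon$.*
2. *They are identical except for their inertias, which differ by factors of at most $1+\varepsilon$.*
3. *The ratio of their squared $\mathcal H_2$ norms is at least $g_*(\alpha,\beta)-\varepsilon$.*

*As in Han and Hill (2020), each machine and the reference bus is a leaf attached to a load bus, and the load buses induce a connected graph.*

**Proof.** *Construction.* Index $2^\nu$ machines by $j\in\{0,1\}^\nu$. Add one load $j^*$ for each machine and one hub load. All loads have damping $\delta$. The lines and their weights are:

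- $j$ to $j^*$, and $j^*$ to the hub, each of weight $2\vartheta$;
- the hub to the reference bus, of weight $\vartheta/\eta$;
- $j^*$ to $k^*$, of weight $\vartheta\eta2^b$, if $j$ and $k$ differ exactly in coordinate $b$.

Split the machines into nonempty sets $S$ and $S'$. Assign a positive triple $(\mu',\tau',q')$ to $S$ and a positive triple $(\mu'',\tau'',q'')$ to $S'$. Denote the triple of machine $j$ by $(\mu^{(j)},\tau^{(j)},q^{(j)})$, and set $d_j=1/\tau^{(j)}$ and $w_j=q^{(j)}d_j$. The ratio $W_{1,e}/W_{{\rm p},e}$ is $\mu^{(j)}$ on the first two lines listed for machine $j$, and $\mu'$ on all other lines.

Grid I has $m_j=1$. Grid II has distinct inertias $m_j\in[1,1+\varepsilon]$. In both, $\lambda_i=\lambda_{\max}$ on $S$ and $\lambda_i=\lambda_{\min}$ elsewhere. Then

$$2\|\mathbf G\|_{\mathcal H_2}^2=\lambda_{\min}Z+(\lambda_{\max}-\lambda_{\min})\,z(S). \tag{19}$$

We evaluate $z(S)$ by letting $\delta\to0$, then $\vartheta\to\infty$, and then $\eta\to0$.

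*The limit $\delta\to0$.* The machine block of $(s^2M+sD+L)^{-1}$ is the inverse of

$$s^2M_{\rm G}+sD_{\rm G}+L_{\rm GG}-L_{\rm GL}(L_{\rm LL}+s\delta I)^{-1}L_{\rm LG}.$$

For imaginary $s$ and $\delta\in[0,1]$, this matrix is continuous and nonsingular, and its last term is uniformly bounded. Its inverse is therefore $O((1+|s|^2)^{-1})$, uniformly in $\delta$. The load angles are obtained from the machine angles through a uniformly bounded matrix that tends pointwise to $F$.

By Parseval's identity and dominated convergence, $z(S)$ tends to its value for the Kron-reduced system. That system has Laplacian $\vartheta L_{\rm r}=H^TLH$ and angle weight $\vartheta Q_{\rm r}=H^TQH$, where $H=\operatorname{col}(I,F)$. The matrices $L_{\rm r}$ and $Q_{\rm r}$ do not depend on $\vartheta$.

*The limit $\vartheta\to\infty$.* Suppose that $\Omega^2=M_{\rm G}^{-1/2}L_{\rm r}M_{\rm G}^{-1/2}$ has simple eigenvalues $\Omega_l^2$, with orthonormal eigenvectors $u_l$. We verify this below. Let $\Gamma=M_{\rm G}^{-1}D_{\rm G}$, and let $\Gamma_S$ be $\Gamma$ with the entries outside $S$ set to zero.

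Use the coordinates $\xi=(\sqrt\vartheta\,\Omega M_{\rm G}^{1/2}\theta,\ M_{\rm G}^{1/2}\dot\theta)$. The matrix $X=2\sum_{i\in S}d_i\int_0^\infty\xi^i\xi^{iT}dt$ satisfies $0\preceq X\preceq I$ by equipartition. It also satisfies

$$\sqrt\vartheta\,(J_0X-XJ_0)-\Delta X-X\Delta+2\Delta_S=0, \tag{20}$$

where $J_0=\begin{bmatrix}0&\Omega\\-\Omega&0\end{bmatrix}$, $\Delta=\operatorname{diag}(0,\Gamma)$ and $\Delta_S=\operatorname{diag}(0,\Gamma_S)$.

Every limit point of $X$ is symmetric and commutes with $J_0$. Since the spectrum is simple, it acts as a scalar $t_l$ on the plane spanned by $(u_l,0)$ and $(0,u_l)$. Multiply (20) by the orthogonal projector onto this plane and take the trace. The commutator drops out, and we find $t_l=u_l^T\Gamma_Su_l/u_l^T\Gamma u_l$. Hence

$$z(S)\to\sum_l\frac{u_l^T\Gamma_Su_l}{u_l^T\Gamma u_l}\;u_l^TM_{\rm G}^{-1/2}\big(\Omega_l^{-2}Q_{\rm r}+W\big)M_{\rm G}^{-1/2}u_l. \tag{21}$$

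*The limit $\eta\to0$.* The hub row of $F$ is $O(\eta)$, and the row of $j^*$ tends to $e_j^T/2$. Thus $L_{\rm r}\to I$ and $Q_{\rm r}\to\operatorname{diag}(\mu^{(j)})$.

In grid I, the eigenvectors of $L_{\rm r}$ are $u_\chi(j)=2^{-\nu/2}(-1)^{\chi\cdot j}$ for $\chi\in\{0,1\}^\nu$. The eigenvalues are $2y_\chi/(2+y_\chi)$, where

$$y_0=\frac{2}{1+2^{\nu+1}\eta},\qquad y_\chi=2+2\eta\sum_b2^b\chi_b\quad(\chi\ne0).$$

They are distinct, and every $t_l$ equals $d(S)/d(\mathcal V_{\rm G})$. So (21) tends to

$$\frac{d(S)}{d(\mathcal V_{\rm G})}\sum_{j\in\mathcal V_{\rm G}}(\mu^{(j)}+w_j).$$

In grid II, $\Omega^2\to M_{\rm G}^{-1}$. The spectrum is therefore simple for small $\eta$, and the eigenvectors tend to the coordinate vectors. So (21) tends to $\sum_{j\in S}(\mu^{(j)}+w_j/m_j)$.

*Conclusion.* Let the inertias of grid II tend to one. Put

$$\zeta'=\mu'\tau'+q',\qquad\zeta''=\mu''\tau''+q'',\qquad\beta_0=\frac{\zeta''}{\zeta'},\qquad x=\frac{d(S)}{d(S')}.$$

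As $\nu$ and $S$ vary, $x$ takes a dense set of values in $(0,\infty)$. In units of $\zeta'd(S')$, the limits of $z(S)$ are

$$\frac{x(x+\beta_0)}{x+1}\ \text{ in grid I},\qquad x\ \text{ in grid II}. \tag{22}$$

Take $\tau'=\tau''=q'=1$, $q''=\beta$ and $\mu'=\mu''\to0$. Then $\beta_0\le\beta$ and $\beta_0\to\beta$, and in the same units $Z\to x+\beta$. By (19), the ratio of the squared norms tends to

$$\frac{(x+\beta)(\lambda_{\max}x+\lambda_{\min})}{(x+1)(\lambda_{\max}x+\lambda_{\min}\beta)}.$$

For finite $\alpha$ this equals $g_*(\alpha,\beta)$ at $x=\sqrt{\beta/\alpha}$. For $\alpha=\infty$ it tends to $\beta$ as $x\to0$.

Finally, $\rho\to1$ as $\delta\to0$, so (17) gives $\limsup_{\delta\to0}\kappa\le\beta\max_jm_j$. Choose $(\nu,S)$, $\mu'$, the inertias, $\eta$, $\vartheta$ and $\delta$ in this order, each close enough to its limit. All three properties then hold. ∎

**Remark 3.** An interval that remains valid under small relative errors in the inertias must contain both norms in Theorem 2. Its worst-case endpoint ratio is thus at least $g_*(\alpha,\kappa)$. For finite $\alpha$,

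$$g(\alpha,\kappa)-1=\frac{(\alpha-1)(\kappa-1)}{\alpha+\kappa}\le\frac{2(\alpha-1)(\kappa-1)}{(\sqrt\alpha+\sqrt\kappa)^2}=2\big(g_*(\alpha,\kappa)-1\big).$$

For unrestricted disturbances, $g=g_*=\kappa$.

The interval (12) does tolerate such errors. Relative inertia errors of size $\varepsilon$ change $\sigma_i,\tau_j,a_i,c_i^+$ and $\zeta^\pm$ by factors $1+O(\varepsilon)$. They change $\zeta^-c_i^-$ by $O(\varepsilon)\zeta^-\max\{\sigma_i,\rho^{-1}\}/\tau_i$, which is $O(\varepsilon)z_i^-$ by (18). So (12) remains valid after widening by a factor $1+O(\varepsilon)$.

**Remark 4.** For $\alpha=\infty$, (22) shows that the ratio of the two squared norms approaches $\zeta''/\zeta'$ for arbitrary triples. Hence none of the spreads of $\mu$, $\tau$ and $q$ can be dropped from $\kappa$.

## 5. Transmission switching with non-uniform disturbances

Consider a finite set of connected topologies. Each has its own operating point with positive line weights, and all share the same ratios $\lambda_i$. Minimizing the upper bound in (1) guarantees only the factor $\alpha=\lambda_{\max}/\lambda_{\min}$.

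**Corollary 2.** *A topology that minimizes $B^+$ has squared $\mathcal H_2$ norm at most $g(\alpha,\kappa^*)$ times the minimum, where $\kappa^*$ is the value of $\kappa$ for an optimal topology.*

**Proof.** Its squared norm is at most its own $B^+$, and hence at most the $B^+$ of the optimal topology. Apply Theorem 1 to the latter. ∎

For sensitivity analysis, replace $\rho$ by $1+d(\mathcal V_{\rm L})/\min_{j\in\mathcal V_{\rm G}}d_j$, and replace $c_i^+$ at each load by $d_i/m_{\min}$. By (4) and $F\mathbf 1\le\mathbf 1$, this only enlarges the intervals $[c_i^-,c_i^+]$. So Theorem 1 remains valid, with the corresponding $\kappa$. Call the resulting upper bound $\widetilde B^+$, and use the resulting $h_k^+$ to define

$$\tilde\lambda_l=\lambda_n+\sum_{k=1}^{n-1}(\lambda_k-\lambda_{k+1})\min\{1,(h_k^+-l+1)_+\}.$$

**Proposition 2.** (Sensitivity) *With $Q$ and all other data fixed, $\widetilde B^+$ is a convex, nonincreasing function of the weights of the lines between load buses. If the eigenvalues $\mu_l$ are simple, then for such a line $e=(i,j)$,*

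$$\frac{\partial\widetilde B^+}{\partial W_{{\rm p},e}}=-\frac12\sum_{l=1}^n\tilde\lambda_l\,\mu_l\,(v_{l,i}-v_{l,j})^2,$$

*where $Qv_l=\mu_lLv_l$ and $v_l^TLv_l=1$.*

**Proof.** These weights now affect only $\mu$, so $\widetilde B^+=\text{const}+\frac12\sum_l\tilde\lambda_l\mu_l$. The coefficients $\tilde\lambda_l$ are nonnegative and nonincreasing in $l$. The sum is therefore a nonnegative combination of Ky Fan norms of $Q^{1/2}L^{-1}Q^{1/2}$.

These norms are convex and monotone on positive semidefinite matrices, and $L\mapsto L^{-1}$ is matrix convex and decreasing. This proves the first claim. The derivative follows from $d\mu_l=-\mu_l\,v_l^T(dL)v_l$. ∎

For uniform $\lambda_i$, this reduces to the sensitivity of Han and Hill (2020, Proposition 1), expressed in terms of the line weight.

## 6. Numerical Examples

The following values are obtained analytically.

### 6.1 One machine and one load

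Connect a machine to a load, and the load to the reference bus. Let the inertia, both damping coefficients and all weights equal one, and disturb only the machine with $\Lambda_1=1$.

The impulse response of the machine frequency is $(1-t^2/2)e^{-t}$, which gives $\|\mathbf G\|_{\mathcal H_2}^2=0.875$. Here $\sigma_1=1/2$, $\rho=5/4$, $x_1^-=0.3$ and $x_1^+=0.5$. Theorem 1 gives the interval $[0.8,\,1]$, whereas (1) gives $[0,\,1.5]$.

### 6.2 A large grid of arbitrary topology

Take 400 machines and 600 loads, with $Q=L$, $w_j=m_j$ and $\tau_j\in[1,1.2]$. Suppose that $\sum_iF_{ij}d_i\le0.05\,d_j$ for each machine, and that $d_{\rm L}^{\max}\le0.05\,m_{\min}$. Then (4) and (17) give $\kappa\le1.26$. The two bounds thus differ by at most 26% for every disturbance pattern.

For a single disturbed machine with $\lambda_i=\tau_i=1$, (12) and (18) place the squared norm in $[0.95,\,1.2]$. The bounds (1) give $[0,\,700]$.

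### 6.3 Attainment of both bounds

Take grid II of Theorem 2 with two machines, $\tau'=\tau''=1$, $\{q',q''\}=\{1,2\}$, $\lambda_{\max}=10$ and $\lambda_{\min}=1$. In the limit used in that proof, $\kappa\to2$, $x_1^\pm\to1$, $Z_1^-\to1$ and $Z_1^+\to2$. So $[B^-,B^+]\to[6,\,10.5]$, while (1) gives $[1.5,\,15]$.

By (19) and (22), the squared norm tends to $6$ if $q'=1$ and to $10.5$ if $q'=2$. Each bound is therefore attained in the limit. Since $10.5/6=g(10,2)$, equality is also approached in (13).

## 7. Conclusion

For lossless linearized grids, the extreme disturbance-to-damping ratios in the Laplacian-based bounds can be replaced by the full sorted list of ratios. The resulting interval is never wider, and its endpoint ratio is at most a constant $\kappa$ that does not depend on the disturbances. For unrestricted disturbances, this constant is worst-case optimal among bounds that tolerate small inertia errors. For a finite spread of the ratios, we have not closed the gap between $g_*$ and $g$. Lossy lines, correlated disturbances and nonlinear dynamics are not covered.

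## References

Bergen, A.R. and Hill, D.J. (1981). A structure preserving model for power system stability analysis. *IEEE Trans. Power Apparatus and Systems*, 100(1), 25–35.

Bhela, S., Nagarajan, H., Deka, D., and Kekatos, V. (2021). Efficient topology design algorithms for power grid stability. arXiv:2103.05194.

Bonetto, F., Lebowitz, J.L., and Lukkarinen, J. (2004). Fourier's law for a harmonic crystal with self-consistent stochastic reservoirs. *J. Stat. Phys.*, 116, 783–813.

Deka, D., Nagarajan, H., and Backhaus, S. (2017). Optimal topology design for disturbance minimization in power grids. arXiv:1703.00558.

Dörfler, F. and Bullo, F. (2013). Kron reduction of graphs with applications to electrical networks. *IEEE Trans. Circuits and Systems I*, 60(1), 150–163.

Han, T. and Hill, D.J. (2020). $\mathcal H_2$-norm transmission switching to improve synchronism of low-inertia power grids. arXiv:2001.00787.

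Hardy, G.H., Littlewood, J.E., and Pólya, G. (1952). *Inequalities*, 2nd edition. Cambridge University Press.

Milano, F. and Ortega, Á. (2017). Frequency divider. *IEEE Trans. Power Systems*, 32(2), 1493–1501.

Ogbonna, G., Bindel, D., and Anderson, C.L. (2026). Minimizing the expected cost of synchronization in lossless power networks. arXiv:2605.05105.

Paganini, F. and Mallada, E. (2020). Global analysis of synchronization performance for power systems: bridging the theory-practice gap. *IEEE Trans. Automatic Control*, 65(7), 3007–3022.

Pagnier, L. and Jacquod, P. (2019). Optimal placement of inertia and primary control: a matrix perturbation theory approach. arXiv:1906.06922.

Pearson, R.K. and Johnson, T.L. (1987). Energy equipartition and fluctuation-dissipation theorems for damped flexible structures. *Quart. Appl. Math.*, 45, 223–238.

Poolla, B.K., Bolognani, S., and Dörfler, F. (2017). Optimal placement of virtual inertia in power grids. *IEEE Trans. Automatic Control*, 62(12), 6209–6220.

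Wang, Z., Xi, K., Cheng, A., Lin, H.X., Ran, A.C.M., van Schuppen, J.H., and Zhang, C. (2021). Synchronization of power systems under stochastic disturbances. arXiv:2108.04667.

Wu, X., Xi, K., Cheng, A., Lin, H.X., van Schuppen, J.H., and Zhang, C. (2023). Explicit formulas for the variance of the state of a linearized power system driven by Gaussian stochastic disturbances. arXiv:2302.06326.
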